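# Smooth Fixed-time Lyapunov Functions under Control Input Constraints: One Input versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the slack in the fixed-time quadratic program (QP) of Garg and Panagou can stay bounded near an equilibrium when the Lyapunov function is smooth. For locally Lipschitz control-affine systems with $n\ge2$ states and bounded inputs, the answer depends on the rank of the input matrix at the equilibrium. If the rank is one, the slack is unbounded for every $C^\infty$ positive definite function and every tuning of the QP. For controllable linear systems of this kind, a $C^k$ function achieving $\dot V\le-cV^{1-1/\mu}$ locally exists if $\mu>nk$, and does not exist if $\mu<nk$. If the rank is at least two, the drift is $C^2$ and the linearization is controllable, then a polynomial gives a bounded slack for large $\mu$. For such linear systems, the polynomial can be chosen to certify a deadline $T$ at every state that can be steered to the origin in a given time $T_0<T$.

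## I. Introduction

Finite- and fixed-time stability (FxTS) are usually certified by a Lyapunov inequality containing a power of $V$ smaller than one [1], [2]. To accommodate input bounds, the authors in [3], [4] add a slack term $\delta_1V$ to this inequality and compute $\delta_1$ together with the input from a QP. The domain of attraction and the settling time in [3] are then expressed through the supremum of the optimal slack. These guarantees require the supremum to be finite, which does not follow from feasibility of the QP. When the goal is an equilibrium, it is natural to ask whether a smooth function, and in particular a polynomial, can make it finite.

The available general constructions do not provide such functions. The converse theorem in [5] gives homogeneous Lyapunov functions of any prescribed finite smoothness. The work in [6], [7] uses implicitly defined functions, [8] uses optimal value functions, and the computational methods in [9], [10] use fractional powers of the state. On the negative side, particular asymptotically stable vector fields are known to have no analytic Lyapunov function [11], [12]. Those fields still have $C^\infty$ Lyapunov functions, and the homogeneous ones have rational Lyapunov functions [13]. To our knowledge, the question has not been studied when the bounded input is free and no homogeneity is imposed on $V$.

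In this paper, we show that the answer changes between one and two independent inputs. With one bounded input and at least two states, no $C^\infty$ function works, even for the double integrator. Neither does a rational function whose denominator is positive away from the origin. With two inputs, a $C^2$ drift and a controllable linearization, a sum of two squares of polynomials works, regardless of the number of states. For controllable linear systems with $n\ge2$, the domain that polynomials can certify is therefore either trivial or as close as desired to the limit imposed by the input bounds. Appending one integrator to the controller turns the first case into the second.

## II. Mathematical Preliminaries

**Notations**: The symbols $c,C$ denote positive constants that may change between occurrences. Estimates written with $O(\cdot)$ and $o(\cdot)$ hold near the origin. Given weights $r_i>0$, let $\Lambda_t=\operatorname{diag}(t^{r_i})$. A function $\varphi$ has *degree* $d$ if $\varphi(\Lambda_tx)=t^d\varphi(x)$ for all $t>0$. Its $i$-th partial derivative then has degree $d-r_i$.

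Throughout the paper, we consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad n\ge2,\quad u\in\mathcal U. \tag{1}$$
Here $f,g$ are locally Lipschitz, $f(0)=0$, and $\mathcal U\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}(\mathcal U)$. We write $B=g(0)$.

A *candidate* is a continuous positive definite function $V$, defined near the origin and $C^1$ away from it. Let $\dot V(x,u)=\nabla V(x)^T(f(x)+g(x)u)$. For the goal $\{0\}$, the program in [3], which is a QP when $\mathcal U$ is a polytope, reads
$$\begin{aligned}\min_{v\in\mathcal U,\ \delta_1\in\mathbb R}\quad&\tfrac12v^THv+\tfrac12p_1\delta_1^2+q_1\delta_1\\ \text{s.t.}\quad&\dot V(x,v)\le\delta_1V-\alpha_1V^{\gamma_1}-\alpha_2V^{\gamma_2},\end{aligned}\tag{2}$$
where $H\succ0$, $p_1,q_1,\alpha_1,\alpha_2>0$, $\gamma_{1,2}=1\pm1/\mu$ and $\mu>1$. Its solution $(v^*,\delta_1^*)$ is unique and continuous for $x\ne0$, and $\delta_1^*\ge-q_1/p_1$. We set $v^*(0)=0$.

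The least feasible slack is
$$\underline\delta(x)=\alpha_1V^{1/\mu}+\alpha_2V^{-1/\mu}+\min_{u\in\mathcal U}\dot V(x,u)/V .$$
If $\underline\delta(x)\le-\epsilon\le0$, then comparison with a feasible point having $\delta_1=-\epsilon$ gives
$$q_1\delta_1^*(x)\le\max_{v\in\mathcal U}\tfrac12v^THv+\tfrac12p_1\epsilon^2-q_1\epsilon. \tag{3}$$

We call a candidate a *$\mu$-certificate* if, for some $c>0$ and all small $x\neq0$,
$$\min_{u\in\mathcal U}\dot V(x,u)\le-cV(x)^{1-1/\mu}.$$
If $\delta_1^*$ is bounded near the origin, then $V$ is a $\mu$-certificate. Conversely, a large multiple of a $\mu$-certificate has $\underline\delta\le0$ near the origin, so its slack is bounded there by (3). A $\mu$-certificate is also a certificate for every larger $\mu$.

The next lemma is an instance of Korobov's controllability function [6]; see also [7]. We include its short proof.

**Lemma 1.** *Let $\ell,\nu\ge1$ be integers, and give $\xi\in\mathbb R^\ell$ the weights $r_i=\ell-i+\frac{\nu+1}2$. There exist an even, positive definite function $\theta$ of degree $1$ and a function $\kappa$ of degree $\frac{\nu-1}2$, both smooth for $\xi\ne0$, such that the sublevel sets of $\theta$ are ellipsoids and*
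$$\nabla\theta^T\Phi=-1\quad(\xi\neq0),\qquad\Phi(\xi):=(\xi_2,\dots,\xi_\ell,\kappa(\xi)).$$

*Proof.* Let $J\xi=(\xi_2,\dots,\xi_\ell,0)$, let $b$ be the last unit vector, and set
$$X(\theta)=\int_0^\theta(\theta-t)^\nu e^{-Jt}bb^Te^{-J^Tt}\,dt=\Lambda_\theta X(1)\Lambda_\theta .$$
Controllability gives $X\succ0$ and $X'\succ0$. Integration by parts gives $JX+XJ^T=\theta^\nu bb^T-X'$. Define $\theta(\xi)$ by $\xi^TX(\theta)^{-1}\xi=1$, and put $p=X(\theta)^{-1}\xi$ and $\kappa=-\frac12\theta^\nu b^Tp$. Along $\Phi$, implicit differentiation yields
$$(p^TX'p)\,\dot\theta=p^T(JX+XJ^T)p+2\kappa b^Tp=-p^TX'p.\qquad\blacksquare$$

## III. Main Results

**Obstruction with one input**: Let $S=V^{1/\mu}$. We say that $V$ *stalls* if there are nonzero points $x_j\to0$ with
$$\max_{u\in\mathcal U}|\dot S(x_j,u)|\to0. \tag{4}$$
A candidate that stalls is not a $\mu$-certificate.

If $\operatorname{rank}B\le1$, we choose linear coordinates $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$ in which the range of $B$ lies in the $z$-axis. Then, uniformly in $u\in\mathcal U$,
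$$\dot y=O(\|x\|),\qquad\dot z=O(1). \tag{5}$$

Two lemmas produce stalling points. The first treats functions that vanish to high order.

**Lemma 2.** *Let $e_1$ be the first unit vector. Suppose that, for some weights $r_i$, we have $|\dot x_i|\le Ct^{r_i-1}$ whenever $x=\Lambda_t\bar x$, $\|\bar x-e_1\|\le\frac12$, $u\in\mathcal U$ and $t$ is small. If a candidate satisfies $V(t^{r_1}e_1)=o(t^\mu)$, then it stalls.*

*Proof.* Let $a_t=S(\Lambda_te_1)=o(t)$. Minimize $S(\Lambda_t\bar x)+4a_t\|\bar x-e_1\|^2$ over $\|\bar x-e_1\|\le\frac12$. The value at the center is $a_t$, and the boundary values exceed $a_t$. Hence a minimizer is interior, and there $t^{r_i}|\partial_iS|\le4a_t$ for all $i$. At this point $|\dot S|\le Ca_t/t\to0$. ∎

The second lemma treats functions of finite order. We say that $W$ has *leading form* $P$ if $P$ is a nonzero homogeneous polynomial of ordinary degree $a\ge0$ and
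$$W=P+O(\|x\|^{a+1}),\qquad\nabla W=\nabla P+O(\|x\|^a).$$

**Lemma 3.** *Let $\operatorname{rank}B\le1$. Let $V=W_1/W_2$ be a candidate, where $W_1,W_2$ are $C^1$, positive away from the origin, and have leading forms $P_1,P_2$. Then $V$ stalls for every $\mu>1$.*

*Proof.* The forms $P_1,P_2$ are nonnegative. Put $R=P_1/P_2$.

First, suppose that $\partial_zR\equiv0$. Choose $\bar x\neq0$ with $P_1(\bar x)P_2(\bar x)\ne0$. As $t\downarrow0$,
$$(\nabla\log V)(t\bar x)=t^{-1}(\nabla\log R)(\bar x)+O(1).$$
The $y$-component is $O(1/t)$ and the $z$-component is $O(1)$. By (5), $\dot V=O(V)$ at $t\bar x$. Thus $\dot S=O(S)\to0$.

Next, suppose that $\partial_zR\not\equiv0$. Choose $y_0\ne0$ such that $R(y_0,\cdot)$ is a nonconstant rational function. Being nonnegative, it has the same limit $R_\infty\in[0,\infty]$ at $+\infty$ and at $-\infty$. Choose $z_0$ with $P_2(y_0,z_0)\ne0$ and $R(y_0,z_0)\ne R_\infty$. Let $\sigma=1$ if $R(y_0,z_0)<R_\infty$, and $\sigma=-1$ otherwise.

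For a large $M>|z_0|$ and a small $\epsilon<\|y_0\|$, we have
$$P_2(y,\pm M)\ne0,\qquad\sigma R(y_0,z_0)<\sigma R(y,\pm M)$$
whenever $\|y-y_0\|\le\epsilon$. After division by a power of $t$, the functions $V(t\,\cdot)$ converge to $R$ uniformly on compact subsets of $\{P_2\ne0\}$. Hence, for small $t$ and the same $y$,
$$\sigma S(ty_0,tz_0)<\sigma S(ty,\pm tM). \tag{6}$$

Let $Z=\{\|y-y_0\|\le\epsilon,\ |z|\le M\}$ and $a_t=\max_{tZ}S$, so that $a_t\to0$. Minimize
$$\sigma S(ty,tz)+a_t\|y-y_0\|^2/\epsilon^2$$
over $Z$. By (6), a minimizer has $|z|<M$. It also has $\|y-y_0\|<\epsilon$, because any two values of $S$ on $tZ$ differ by less than $a_t$. At the corresponding point of $tZ$, we therefore have $\partial_zS=0$ and $t\|\nabla_yS\|\le2a_t/\epsilon$. Now (5) gives $|\dot S|\le Ca_t\to0$. ∎

**Theorem 1.** *Let $\operatorname{rank}B\le1$ in (1). Suppose that the candidate $V$ is either*

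*(i) of class $C^k$ with $2k>\mu$, which includes every $C^\infty$ candidate; or*

*(ii) a quotient of polynomials whose denominator is positive away from the origin.*

*Then $V$ is not a $\mu$-certificate. Moreover, there are nonzero $x_j\to0$ such that, for every choice of the remaining parameters in (2),*
$$\delta_1^*(x_j)=(\alpha_2+o(1))\,V(x_j)^{-1/\mu}\to\infty. \tag{7}$$

*Proof.* In case (ii), Lemma 3 applies. In case (i), suppose first that some derivative of $V$ of order less than $k$ is nonzero at the origin. By Taylor's theorem, $V$ has a leading form, and Lemma 3 applies with $W_2=1$. Otherwise $V=O(\|x\|^k)$. By (5), Lemma 2 then applies with the weights $(2,\dots,2,1)$, since $V(t^2e_1)=O(t^{2k})=o(t^\mu)$.

Thus (4) holds, and $\dot V(x_j,u)/V(x_j)=o(V(x_j)^{-1/\mu})$ uniformly in $u$. In particular, $\delta_1^*(x_j)\ge\underline\delta(x_j)>0$ for large $j$. A positive optimal slack makes the constraint in (2) active, which gives (7). ∎

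**Remark 1.** The input bound is essential. For $\dot y=z$, $\dot z=u$, consider $V=y^2+y^3z+z^6$, which is positive definite near the origin. Where $\partial_zV=0$, we have $z=-6^{-1/5}y^{3/5}$, $V\sim y^2$ and $\dot V\sim-2\cdot6^{-1/5}|y|^{8/5}$. Hence $\inf_{u\in\mathbb R}\dot V\le-V^{4/5}$ near the origin.

**Remark 2.** Theorem 1 concerns point goals. It does not exclude a bounded slack for a goal set with interior, as in the simulations in [3]. It does imply that $\sup_x\delta_1^*\to\infty$ for the goal functions $V-\epsilon$ as $\epsilon\downarrow0$, since their least feasible slack at each $x_j$ tends to $\underline\delta(x_j)$.

For linear systems, the same lemmas locate the exact threshold between smoothness and exponent.

**Theorem 2.** *Let (1) be a controllable linear system with $\operatorname{rank}B=1$, and let $k\ge1$ be an integer. A $\mu$-certificate of class $C^k$ exists if $\mu>nk$. None exists if $\mu<nk$, or if $\mu=nk$ and $k$ is odd.*

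*Proof.* Use coordinates in which $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=a^Tx+b^Tu$, with $b\ne0$. Take the weights $(n,n-1,\dots,1)$, for which the velocity bounds in Lemma 2 hold.

Let $V$ be a $C^k$ $\mu$-certificate. By Lemma 3, its derivatives of order less than $k$ vanish at the origin. Hence $V(t^ne_1)=O(t^{nk})$, and Lemma 2 gives $\mu\ge nk$. If $k$ is odd, the Taylor form of order $k$ is both odd and nonnegative, so it vanishes. Then $V(t^ne_1)=o(t^{nk})$, and $\mu>nk$.

Conversely, let $\mu>nk$, and apply Lemma 1 with $\ell=n$ and $\nu=1$, so that $\kappa$ is bounded. Fix a small $\epsilon>0$. Near the origin, some $u\in\mathcal U$ gives $\dot x_n=\epsilon\kappa(x/\epsilon)$. With this input, $V=\theta(x/\epsilon)^\mu$ satisfies $\dot V=-\mu V^{1-1/\mu}$. Every derivative of $V$ of order at most $k$ has degree at least $\mu-nk>0$, so it tends to zero at the origin. Thus $V\in C^k$. ∎

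**Polynomial certificates with two inputs**: A second input allows one coordinate $w$ to store the value of a non-polynomial Lyapunov function of the other coordinates $\xi$. This is related to recasting, in which non-polynomial terms are represented by additional variables [14]. Here, however, the relation between $w$ and $\xi$ is not a constraint on the state. It has to be reached with a bounded input, under the same polynomial certificate.

Apply Lemma 1 with $\ell=n-1$ and $\nu=2n$. Then $r_i=2n-i-\frac12$, and $\kappa$ is continuous with $\kappa(0)=0$. Fix an odd common multiple $L\ge4n$ of the odd integers $2r_i$. Appendix II imposes one further lower bound on $L$, depending only on $n$. Give $w\in\mathbb R$ the weight $s=L+1$, and define
$$q(\xi)=\sum_i\xi_i^{L/r_i},\qquad\rho(\xi,w)=\theta(\xi)+|w|^{1/s}.$$
The exponents $L/r_i$ are even integers, so $q$ is a positive definite polynomial of degree $L$.

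**Lemma 4.** *There exist an odd integer $N\geq1$ and a polynomial $F_0(\xi,w)$ of degree $d=NLs$ such that:*

*(i) $\partial_wF_0\ge c\,w^{NL-1}$ everywhere;*

*(ii) at every zero of $F_0$ other than the origin, $w>0$ and $\nabla_\xi F_0^T\Phi>0$.*

Lemma 4, proved in Appendix I, says that $\{F_0=0\}$ is the graph of a Lyapunov function for $\dot\xi=\Phi(\xi)$.

**Theorem 3.** *Let $f\in C^2$, let $(Df(0),B)$ be controllable, and let $\operatorname{rank}B\ge2$. There exist a proper, positive definite polynomial $V_0$, a number $\mu_0>1$ depending only on $n$, and a continuous local feedback $u_0$ with $u_0(0)=0$, such that*
$$\dot V_0(x,u_0(x))\le-cV_0(x)^{1-1/\mu_0}$$
*near the origin. In particular, $V_0$ is a $\mu_0$-certificate for arbitrarily small input bounds. It is a sum of two squares of polynomials.*

*Proof.* First, we choose coordinates. By Brunovský's theorem [15], a linear change of coordinates and a linear feedback transform the linearization into $\operatorname{rank}B$ independent chains of integrators. Joining all but one of them in series leaves two chains, $(y_1,\dots,y_a)$ and $(z_1,\dots,z_b)$. Put
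$$\xi=(z_1,\dots,z_{b-1},y_1,\dots,y_a),\qquad w=z_b-y_1.$$
With a suitable substitution $u=K_0x+K_1v$, $v\in\mathbb R^2$, system (1) becomes
$$\dot\xi=(\xi_2,\dots,\xi_{n-1},v_1)+w\,\bar b+\Delta_\xi,\qquad\dot w=v_2+\Delta_w. \tag{8}$$
Here $\bar b$ is a constant vector, and the remainder is affine in $v$, with $\Delta=O(\|x\|^2)+O(\|x\|)v$.

Next, define
$$F=F_0+wq^{Ns-1},\qquad V_0=F^2+w^{2NL+2}.$$
By Lemma 4(ii), $F_0(\xi,0)\ne0$ for $\xi\ne0$, so $V_0$ is positive definite. If $w$ stays bounded and $\xi\to\infty$, homogeneity gives $|F_0|\ge c\theta^d$, while $|wq^{Ns-1}|\le C\theta^{d-L}$. Hence $V_0$ is proper.

The term $wq^{Ns-1}$ has degree $d+1$, and its $w$-derivative is positive for $\xi\neq0$. Together with Lemma 4(i), this gives, for $\rho\le1$,
$$c\rho^{d-s+1}\le\partial_wF\le C\rho^{d-s},\qquad|\partial_{\xi_i}F|\le C\rho^{d-r_i}. \tag{9}$$

We now construct the feedback. Set $v_1=\kappa(\xi)$. Since $\|x\|=O(\rho^{n+1/2})$ and $v_1=O(\rho^{n-1/2})$, we have $\Delta=O(\rho^{2n})+O(\|x\|)v_2$. By (8), (9) and $r_1<s-1$, it follows that $\dot F=\beta_0+\beta_1v_2$, where
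$$\beta_0=O(\rho^{d-1})+O(\rho^{2n})\,\partial_wF,\qquad\beta_1=(1+o(1))\,\partial_wF.$$
Choose $v_2=-(F/\rho+\beta_0)/\beta_1$, so that
$$\dot F=-F/\rho. \tag{10}$$
By (9), $v_2=O(\rho^{s-2}+\rho^{2n})=O(\rho^{2n})$. The resulting feedback $u_0$ is continuous and vanishes at the origin, so it is admissible nearby.

In closed loop, $\dot\xi=\Phi(\xi)+O(\rho^{2n})$. Expanding (10) therefore gives
$$\partial_wF\cdot\dot w=-\Psi+O(\rho^d),\qquad\Psi:=F_0/\rho+\nabla_\xi F_0^T\Phi. \tag{11}$$
The function $\Psi$ has degree $d-1$. In particular, $\dot w=O(\rho^{s-2})$.

Finally, we estimate $\dot V_0$ in two regions. By Lemma 4(ii) and compactness of $\{\rho=1\}$, there is $\beta>0$ such that $w\ge c\rho^s$ and $\Psi\ge c\rho^{d-1}$ wherever $|F_0|\le\beta\rho^d$. In this region, (9) and (11) give
$$\dot w\le-c\rho^{s-1}\le-cw/\rho$$
for small $\rho$. Thus both squares in $V_0$ decay at a rate of at least $c/\rho$.

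In the remaining region, $F^2\ge c\rho^{2d}$. Both $w^{2NL+2}$ and its time derivative are $O(\rho^{2d+2s-2})=o(F^2)$, so the decay in (10) dominates. In both regions, with $\mu_0=2d+2s$,
$$\dot V_0\le-cV_0/\rho,\qquad V_0\ge c\rho^{\mu_0}\ge c\|x\|^{\mu_0}. \tag{12}$$
These inequalities prove the claim. The choices of $L$ and $F_0$, and hence of $\mu_0$, involve only $n$. ∎

**Corollary 1.** *Let $f\in C^2$, let $(Df(0),B)$ be controllable, and let $\operatorname{rank}B=1$. Then (1) has no $C^\infty$ $\mu$-certificate for any $\mu$. After appending the decoupled integrator $\dot x_{n+1}=u_{m+1}\in[-1,1]$, it has a polynomial one for all large $\mu$.*

*Proof.* Apply Theorem 1 to the original system and Theorem 3 to the extended system. ∎

## IV. Control Synthesis under Input Constraints

In this section, we determine how large a domain polynomials can certify for $\dot x=Ax+Bu$. The compact convex set
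$$\mathcal C(t)=\Big\{-\int_0^te^{-A\sigma}Bu(\sigma)\,d\sigma\ \Big|\ u(\cdot)\text{ measurable},\ u(\sigma)\in\mathcal U\Big\}$$
consists of the states that can be steered to the origin within time $t$. No controller meets a deadline $T$ outside $\mathcal C(T)$.

The following lemma, proved in Appendix II, connects $V_0$ to a nearly time-optimal function.

**Lemma 5.** *Let $(A,B)$ be controllable with $\operatorname{rank}B\ge2$, and let $\mu>\mu_0$ and $0<T_0<T$. There exist $\lambda>1$, an open set $\mathcal R\supset\mathcal C(T_0)$, and a continuous positive definite function $\tau$ on $\mathcal R$, with compact sublevel sets and $C^1$ away from the origin, such that:*

*(i) $\tau=\frac{2T}\pi\arctan V_0^{1/\mu}$ near the origin;*

*(ii) $\min_{u\in\mathcal U}\dot\tau\le-\lambda$ on $\mathcal R\setminus\{0\}$;*

*(iii) $T_1:=\max_{\mathcal C(T_0)}\tau<T$.*

**Theorem 4.** *Under the assumptions of Lemma 5, let $\alpha_1=\alpha_2=\alpha:=\frac{\mu\pi}{2T}$, as in [3]. There exist a proper, positive definite polynomial $V$ and a sublevel set $D$ of $V$ with*
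$$\mathcal C(T_0)\subset D\subset\mathcal C(T),$$
*such that, for all sufficiently large $q_1$, the solution of (2) satisfies $\delta_1^*<0$ on $D\setminus\{0\}$. Every closed-loop trajectory under $u=v^*(x)$ that starts in $D$ remains in $D$ and reaches the origin within time $T$.*

*Proof.* Choose $T_1<T_2<T_3<T$. Let $\psi$ be a nondecreasing $C^1$ function that equals $\tan^\mu(\frac{\pi t}{2T})$ on $[0,T_3]$ and is constant on $[T,\infty)$. Put $\bar V=\psi(\tau)$, extended by $\psi(T)$ outside $\mathcal R$. Then $\bar V=V_0$ near the origin, $\bar V\in C^1(\mathbb R^n)$, and
$$\min_{u\in\mathcal U}\dot{\bar V}\le-\lambda\alpha(\bar V^{\gamma_1}+\bar V^{\gamma_2})\quad\text{on }\{\tau\le T_3\}. \tag{13}$$

We approximate $\bar V$ with a weight that vanishes at the origin, a device used for exponential stability in [16]. Choose $R$ with $\{\tau\le T\}\subset\{\|x\|\le R\}$, and an integer $j$ with $2j-1\ge\mu_0$. By (12), $\|x\|^{2j-1}\le C\bar V$ for $\|x\|\le2R$. The function $(\bar V-V_0)/\|x\|^{2j}$ is $C^1$, since it vanishes near the origin. Approximate it in $C^1$ on $\{\|x\|\le2R\}$ by a polynomial $\Pi$, and set
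$$V=V_0+\|x\|^{2j}\Big(\Pi+\big(\tfrac{\|x\|^2}{2R^2}\big)^M\Big).$$
Given $\epsilon>0$, choose first $\Pi$ and then a large integer $M$ so that
$$\begin{aligned}|V-\bar V|+\|\nabla V-\nabla\bar V\|&\le\epsilon\bar V&&\text{for }\|x\|\le R,\\ V&\ge(1-\epsilon)\psi(T)&&\text{for }R\le\|x\|\le2R,\\ V&\ge\psi(T)\big(\tfrac{\|x\|}{2R}\big)^{2j}&&\text{for }\|x\|\ge2R.\end{aligned}$$
For small $\epsilon$, the polynomial $V$ is proper and positive definite, and $D=\{V\le\psi(T_2)\}$ satisfies $\mathcal C(T_0)\subset D\subset\{\tau\le T_3\}$.

Velocities are bounded on $\{\tau\le T_3\}$, and $2\bar V\le\bar V^{\gamma_1}+\bar V^{\gamma_2}$. Hence, for small $\epsilon$, (13) gives
$$\min_{u\in\mathcal U}\dot V\le-\tfrac{1+\lambda}2\,\alpha(V^{\gamma_1}+V^{\gamma_2})\quad\text{on }D.$$
Thus $\underline\delta\le-(\lambda-1)\alpha$ on $D\setminus\{0\}$. By (3), $\delta_1^*<0$ there for all large $q_1$.

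In closed loop, the function $\frac{2T}\pi\arctan V^{1/\mu}$ starts below $T$ and has derivative at most $-1$ until the origin is reached. This proves the claims on the trajectories, and with them $D\subset\mathcal C(T)$. ∎

For a controllable single-input linear plant, Theorem 4 applies to the extension in Corollary 1. It gives a domain containing $\mathcal C(T_0)\times\{0\}$, with the original bound on the physical input.

**An explicit example**: Consider $\dot y=z$, $\dot z=u_1$, $\dot w=u_2$, with $|u_1|,|u_2|\le\bar u$. The $(y,z)$-subsystem has no $C^\infty$ certificate. We show that
$$V=F^2+G^4,\qquad F=w^3+y^4w-y^5,\qquad G=y^4+y^2zw+z^6,$$
is a $60$-certificate for every $\bar u>0$.

Let $a=|y|+|w|^{3/5}$. Then $F=O(a^5)$, $\partial_yF=O(a^4)$ and $\partial_wF\ge ca^4$. Choose $u_2$ so that $\dot F=-F\|x\|^{-1/2}$, with $u_2=0$ if $a=0$. This input is admissible, since $u_2=O(a\|x\|^{-1/2}+|z|)=o(1)$. With $u_1=-\bar u\operatorname{sign}(\partial_zG)$,
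$$\dot G=4y^3z+2yz^2w+y^2zu_2-\bar u\,|y^2w+6z^5|.$$
Fix a small $\beta>0$. There are three cases.

1. If $z^2\ge a$, then $G\sim z^6$ and $\dot G\sim-6\bar u|z|^5$. Hence $\dot G\le-cG^{14/15}$.
2. If $z^2<a$ and $|F|\ge\beta a^5$, then $G=O(a^3)$ and $\dot G=O(a^{5/2})$. Hence $G^4$ and its derivative are $o(F^2)$.
3. If $z^2<a$ and $|F|<\beta a^5$, then $w/y^{5/3}\in[\frac12,2]$, so $\partial_wF\ge c|y|^{10/3}$ and $u_2=O(|y|^{7/6})$. The first three terms of $\dot G$ sum to $(4+o(1))y^3z$. With $b=|y|^{11/3}+|z|^5$, we have $G\sim y^4+z^6=O(b^{12/11})$ and $|y^3z|\le b^{56/55}$. Either $|\partial_zG|\ge b/4$, or $yz<0$ and $|z|^5$ is comparable to $|y|^{11/3}$. In both situations, $\dot G\le-cb^{56/55}\le-cG^{14/15}$.

In every case $V\ge c\|x\|^{24}$, so $\frac d{dt}F^2\le-cF^2V^{-1/48}$. In cases 1 and 3, also $\frac d{dt}G^4\le-cG^4V^{-1/60}$. Therefore $\dot V\le-cV^{59/60}$ near the origin.

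## V. Conclusion

We characterized when a smooth Lyapunov function can give a bounded slack near an equilibrium, for systems (1) with a $C^2$ drift and a controllable linearization. Such a function exists for some $\mu$ exactly when there are at least two independent inputs at the equilibrium, and it can then be a polynomial. For linear systems of this kind, polynomial certificates lose an arbitrarily small amount of the deadline.

We have not determined the least polynomial degree or the least exponent that works with two inputs. The borderline case $\mu=nk$ with even $k$ in Theorem 2 is also left open.

## Appendix I: Proof of Lemma 4

As in [13], we approximate on a sphere and then clear denominators. Here the approximation must also preserve monotonicity in $w$ on the whole real line.

For $\xi\ne0$, let $\eta(\xi,w)$ have the components
$$\eta_0=\frac{w^L}{q^{s}},\qquad\eta_{ij}=\frac{\xi_i\xi_j}q\Big(\frac wq\Big)^{L-r_i-r_j}.$$
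The exponents $L-r_i-r_j$ are positive integers. Hence these components are polynomials in $\xi,w,1/q$, and each has degree zero.

Let $\Sigma=\{q=1\}$, and choose constants with $0<M_0<\theta^{sL}<M_1$ on $\Sigma$. On the compact set
$$Y=\{(\xi,w)\mid\xi\in\Sigma,\ M_0\le w^L\le M_1\},$$
the degree-zero function $\Gamma_*=(w^L-\theta^{sL})/q^s$ has three properties:

- It is negative where $w^L=M_0$.
- It is positive where $w^L=M_1$.
- At its zeros, $\nabla_\xi\Gamma_*^T\Phi=sL\theta^{sL-1}>0$.

These three sign conditions persist under perturbations whose values and gradients are small on $Y$.

Approximate $\sqrt{M_1-\theta^{sL}}$ in $C^1(\Sigma)$ by a polynomial. Since $\theta$ is even, symmetrization lets us take an even polynomial, which we write as $P((\xi_i\xi_j)_{ij})$. Choose $\chi\in C_c^\infty((0,M_0))$ with $\int\chi^2=1$, and define
$$\varphi(\eta)=\chi(\eta_0)\,P\big((\eta_{ij}\,\eta_0^{-1+(r_i+r_j)/L})_{ij}\big),$$
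extended by zero for $\eta_0\le0$. This function is smooth on the whole $\eta$-space. For $\xi\in\Sigma$ and $w\ge0$,
$$\varphi(\eta(\xi,w))=\chi(w^L)\,P((\xi_i\xi_j)_{ij}).$$

Approximate $\varphi$ in $C^1$ by a polynomial $\Pi$ on a ball containing $\eta(\Sigma\times[0,M_1^{1/L}])$. Set
$$\Gamma(\xi,w)=\int_0^w\big(1+\Pi(\eta(\xi,\omega))^2\big)\frac{L\omega^{L-1}}{q(\xi)^s}\,d\omega-M_1 .$$
Then $\Gamma$ is a polynomial in $\xi,w,1/q$ of degree zero. Since $L$ is odd, $\partial_w\Gamma\ge0$ for all real $w$.

With $\varphi$ in place of $\Pi$, this formula equals $w^L+P^2-M_1$ on $Y$. Thus, by choosing first $P$ and then $\Pi$, we can make $\Gamma$ arbitrarily close to $\Gamma_*$ in $C^1(Y)$. Both functions are constant along the dilation orbits, which are transversal to $\Sigma\times\mathbb R$. Their full gradients are therefore close on $Y$ as well, and we may assume that $\Gamma$ satisfies the three sign conditions.

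Choose an odd $N$ so large that $q^{Ns-1}\Gamma$ is a polynomial. Then choose $\epsilon>0$ so small that $\Gamma+\epsilon\eta_0^N$ still satisfies the sign conditions. Define
$$F_0=q^{Ns}(\Gamma+\epsilon\eta_0^N)=q^{Ns}\Gamma+\epsilon w^{NL}.$$
This polynomial has degree $NLs$, and $\partial_wF_0\ge\epsilon NL\,w^{NL-1}$, which is (i).

Since $NL$ is odd, $F_0$ is strictly increasing in $w$. For $\xi\in\Sigma$, it therefore has exactly one zero, which lies in $Y$ and satisfies (ii). Homogeneity extends this to all $\xi\ne0$. Finally, $F_0(0,w)=\epsilon w^{NL}$ vanishes only at $w=0$. ∎

## Appendix II: Proof of Lemma 5

The sublevel sets of $V_0$ need not be convex. We first find a convex function that decreases under the same feedback, and then use one of its sublevel sets as a minimum-time target.

*A convex Lyapunov function.* On the ellipsoid $\{\theta=1\}$, the Hessian of $\theta^{2L}$ is
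$$2L\big(\nabla^2\theta+(2L-1)\nabla\theta\nabla\theta^T\big),$$
and $\nabla^2\theta$ is positive definite on the tangent spaces. For large $L$, this Hessian is positive definite on the ellipsoid, and by homogeneity for all $\xi\ne0$. We fix such an $L$ from the start. Then $V_1=\theta^{2L}+w^2$ is $C^1$ and strictly convex.

For a linear system, $\Delta=0$ in (8). Under $u_0$, near the origin,
$$\tfrac d{dt}\theta^{2L}\le-2L\theta^{2L-1}+C\theta^{2L-r_1}|w|\le-L\theta^{2L-1}+Cw^2.$$
On the punctured $w$-axis, $w\Psi=wF_0/\rho>0$. Hence there is $\beta>0$ such that $w\Psi\ge c\rho^{d+s-1}$ wherever $\theta\le\beta\rho$. In that region, (9) and (11) give $w\dot w\le-cw^2/\rho$. Where $\theta\ge\beta\rho$, both $w^2$ and $w\dot w$ are $O(\rho^{2s-2})=O(\theta^{2L})$. In both regions,
$$\dot V_1\le-cV_1/\rho,\qquad V_1\ge c\rho^{\mu_0}. \tag{14}$$

Put $\tau_0=\frac{2T}\pi\arctan V_0^{1/\mu}$ and $\tau_1=V_1^{1/\mu}$. Since $\mu>\mu_0$, (12) and (14) show that $\dot\tau_0,\dot\tau_1\to-\infty$ under $u_0$ as $x\to0$.

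Choose $\lambda\in(1,2)$ and $\epsilon>0$ with $\lambda^2T_0+2\epsilon<T$. Then choose $a>0$ so small that, on $\{0<\tau_1\le2a\}$,
$$u_0\in\mathcal U,\qquad\dot\tau_0,\dot\tau_1\le-2,\qquad\tau_0,\tau_1\le\epsilon.$$
Let $E=\{\tau_1\le a\}$. This is a strictly convex compact set with $C^1$ boundary.

*The minimum time to $E$.* Regularity of minimum-time functions for convex targets is classical [17]; we verify the form needed here. The states that can be steered into $E$ at time $t$ form the compact convex set $E_t=e^{-At}E+\mathcal C(t)$. Let $h(t,p)$ be its support function. For $p\neq0$, put $\bar p=e^{-A^Tt}p$, and let $\bar x$ be the unique point of $\partial E$ with outer normal $\bar p$. Then
$$\partial_th(t,p)=-\min_{u\in\mathcal U}\bar p^T(A\bar x+Bu)>0,$$
and this derivative is continuous. Hence $E_t\subset\operatorname{int}(E_{t'})$ for $t<t'$. It follows that $\mathcal R=\bigcup_tE_t$ is open and that $\tau_2(x)=\min\{t\ge0\mid x\in E_t\}$ is continuous on $\mathcal R$.

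Each $x\in\mathcal R\setminus\operatorname{int}(E)$ lies on $\partial E_t$ with $t=\tau_2(x)$. Its outer unit normal $p(x)$ is unique, because the summand $e^{-At}E$ has $C^1$ boundary. Uniqueness and compactness make $p(x)$ continuous. For a second such point $x'$, with time $t'$ and normal $p'$,
$$h(t',p)-h(t,p)\ge p^T(x'-x),\qquad h(t',p')-h(t,p')\le p'^T(x'-x).$$
The mean value theorem now gives $\nabla\tau_2=p/\partial_th(t,p)$. Thus $\tau_2$ is $C^1$ on $\mathcal R\setminus E$, and its gradient extends continuously to $\partial E$. Differentiating along a time-optimal trajectory gives $\min_u\dot\tau_2\le-1$ on $\mathcal R\setminus E$, and by continuity on $\partial E$.

On $\partial E$, the gradients of $\tau_1$ and $\tau_2$ are positive multiples of each other. A single input therefore gives both $\dot\tau_1\le-2$ and $\dot\tau_2\le-1$ there. By compactness, there is $a'\in(a,2a)$ such that the collar $\{a<\tau_1\le a'\}$ lies in $\mathcal R$, and at each of its points some $u\in\mathcal U$ gives
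$$\dot\tau_1\le-\lambda,\qquad\lambda^2\dot\tau_2\le-\lambda. \tag{15}$$

*Joining the three functions.* As in [18], we join Lyapunov functions where they share a decreasing input. Let $\bar a=(a+a')/2$. Choose $C^1$ functions $\phi_i$ on $[0,\infty)$, with $\phi_i(0)=0$ and $0\le\phi_i'\le1$, as follows.

- $\phi_0'=1$ near zero, and $\phi_0'=0$ from the positive value $\inf_{x\notin E}\tau_0$ onward.
- $\phi_2'=0$ near zero, and $\phi_2'=1$ from the positive value $\inf\{\tau_2(x)\mid x\in\mathcal R,\ \tau_1(x)\ge\bar a\}$ onward.
- $\phi_1'=0$ near zero and on $[a',\infty)$, and $\phi_1'=1$ on $[a'',\bar a]$. Here $a''\in(0,a)$ is so small that $\phi_0'(\tau_0)=1$ on $\{\tau_1\le a''\}$.

Define
$$\tau=\phi_0(\tau_0)+\phi_1(\tau_1)+\lambda^2\phi_2(\tau_2).$$
This function is positive definite, is $C^1$ away from the origin, has compact sublevel sets, and satisfies (i).

At every point, at least one of the factors $\phi_i'(\tau_i)$ equals one. In $E$, only the first two terms vary, and we use $u_0$. In the collar, only the last two vary, and we use (15). Beyond the collar, only the last term varies, and we minimize $\dot\tau_2$. Each choice gives $\dot\tau\le-\lambda$, which is (ii).

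Finally, $\mathcal C(T_0)\subset E_{T_0}$ and $\phi_0,\phi_1\le\epsilon$. Hence $\tau\le2\epsilon+\lambda^2T_0<T$ on $\mathcal C(T_0)$, which is (iii). ∎
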